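# Regret Bounds for Risk-agnostic Reinforcement Learning with Lipschitz Dynamic Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an episodic Markov decision process with $S$ states, $A$ actions, horizon $H$ and a fixed, known reward, in which a new dynamic risk measure is announced before each of $K$ episodes. The $\tilde{\mathcal O}(L^H\sqrt{S^2AK})$ regret bound of Liang and Luo for $L$-Lipschitz risk measures extends to this setting, and we determine how far it can be improved. For large $K$, the minimax regret is
$$\tilde\Theta\Big(\min\{S^2,\,SA^{H-2}\}^{1/4}\sqrt{L^HSAK}\Big),$$
even if all announced measures are coherent. It therefore grows as $S^{3/4}$ for fixed $A$ and $H$, and as $S$ once $H\ge 2+\log_AS$. In the latter regime we also find the exact logarithms: the dependence is $S/\log S$ for Lipschitz measures and $S/\log^2S$ for coherent ones. For distortion measures and optimized certainty equivalents it is only $\sqrt S$. The same separation holds for exploration before the risk measure is known.

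## 1 Introduction

Risk-sensitive reinforcement learning (RL) replaces the expectation in the Bellman equation by a risk measure. Existing regret bounds fix this measure before learning starts. Yet risk attitude belongs to the user: patients or investors may face the same dynamics and payoffs and still rank policies differently. We call a learner *risk-agnostic* if it must serve every risk measure in a given class.

Liang and Luo (2023) study the broad class of Lipschitz dynamic risk measures (DRMs). When each step has Lipschitz constant $L>1$, their upper bound is $\tilde{\mathcal O}(L^H\sqrt{S^2AK})$. It exceeds their lower bound by $\sqrt S$ and by the product of the Lipschitz constants. The confidence sets of their algorithm `OVI-DRM` do not involve the risk measure, so its analysis still applies if an adversary changes the measure in every episode. We ask how far a guarantee of this kind can be improved.

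One might expect this uniformity to be free. The reward is fixed, a law-invariant risk measure cannot see the names of states, and for a single transition the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality handles all Lipschitz measures at once. We show that two transitions already make it costly.

Our contributions are the following.

**1.** We prove a lower bound showing that the extra $\sqrt S$ is necessary, up to logarithms, when $A^{H-2}\ge S$. Its main ingredient is that a coherent risk measure can encode an arbitrary function of the state at scale $1/\log^2S$.

**2.** We match this bound up to constants, for both coherent and general Lipschitz measures. For distortion measures and optimized certainty equivalents (OCEs), the extra factor disappears.

**3.** When $A^{H-2}<S$, neither $\sqrt{SAK}$ nor $\sqrt{S^2AK}$ is the right rate. We give a new algorithm and a matching lower bound, with extra factor $(SA^{H-2})^{1/4}$.

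### 1.1 Related Work

**Regret bounds with a fixed DRM.** Du et al. (2023) treat iterated conditional value at risk (CVaR) and prove a lower bound of order $\sqrt{L^{H-1}AK}$. They and Xu et al. (2023), who treat OCEs, obtain the square root of the Lipschitz product by a change of measure. We use that idea, together with the device of Du et al. for making important states rare. Recent results of Ruszczyński and Zhang (2026) and Mortensen and Talebi (2026) also fix the risk measure in advance.

**Learning for many objectives.** Huang et al. (2021) evaluate all Lipschitz static risks from one distribution estimate. When the *reward* is arbitrary, $S^2A$ is the order of reward-free exploration (Jin et al., 2020; see Ridel and Cohen, 2026, for tight bounds). Closest to our protocol, Wu et al. (2021) announce a new mixture of $d$ rewards in each episode and obtain regret $\tilde{\mathcal O}(\sqrt{\min\{d,S\}H^2SAK})$. The lower bounds in this line vary the reward, whereas ours keeps it fixed. To our knowledge, the $S^{3/4}$ rate has not appeared in either setting.

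**Techniques.** Our hard instance uses the trees and paired states of Jin et al. (2020) and Domingues et al. (2021). Its adversary is in the spirit of lower bounds for adaptive data analysis (Hardt and Ullman, 2014). Our second algorithm adapts the entropy potential of Hardt and Rothblum (2010) and inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

Section 2 sets up the problem, Section 3 describes the algorithms, and Section 4 states the results. Section 5 outlines the lower bound. Complete proofs are in the appendices.

## 2 Preliminaries

**Notations.** Fix $L>1$, $S,A\ge2$ and $H\ge3$, and let $\iota=\log(4SAHK)$. The positive constants $c,C$ depend only on $L$ and may change between lines. Tildes hide powers of $\iota$. We write $PV=\sum_sP(s)V(s)$, and $(V,P)$ for the law of $V(s)$ when $s\sim P$. For laws on the line, $\|F-G\|_1$ and $\|F-G\|_\infty$ are distances between distribution functions.

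**Risk measures.** A DRM is a sequence $\rho=(\rho_h)_{h<H}$ of law-invariant, monotone, translation-invariant functionals with $\rho_h(0)=0$. We consider three classes.

- $\mathcal R_1$ contains the DRMs with $|\rho_h(F)-\rho_h(G)|\le L\|F-G\|_1$ for all laws on $[0,H-h]$.
- $\mathcal R_2\subset\mathcal R_1$ contains those for which every $\rho_h$ is concave. It includes the coherent members of $\mathcal R_1$.
- $\mathcal R_0\subset\mathcal R_1$ contains those for which every $\rho_h$ is a distortion measure $\int_0^{H-h}g(1-F(x))\,dx$ or an OCE $\max_{\xi\in[0,H-h]}\{\xi+\mathbb Eu(X-\xi)\}$. Here $g$ and $u$ vanish at zero and are $L$-Lipschitz on the relevant intervals.

The mean of the lowest $\alpha$-fraction of a law is denoted $\mathrm{CVaR}_\alpha$. It is a coherent distortion measure with Lipschitz constant $1/\alpha$.

**Episodic MDP.** The kernels $P_h$ are unknown and the rewards $r_h\in[0,1]$ are known. Neither changes between episodes. A deterministic Markov policy $\pi$ has values
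$$Q_h^{\pi,\rho}(s,a)=r_h(s,a)+\rho_h\big(V^{\pi,\rho}_{h+1},P_h(s,a)\big),\qquad V_h^{\pi,\rho}(s)=Q_h^{\pi,\rho}(s,\pi_h(s)),$$
with $Q_H^{\pi,\rho}=r_H$. Maximizing over actions gives $V^{*,\rho}$. We write $N_h^k(s,a)$ for the number of visits before episode $k$, and $\bar N^k_h=\max\{N_h^k,1\}$. The empirical kernel $\hat P_h^k$ is uniform at unvisited pairs.

**Regret.** Before episode $k$, an adversary announces an initial state $s_1^k$ and a DRM $\rho^k$ from the class. The adversary knows the MDP and the past, and may randomize. The learner then draws a policy $\pi^k$ and observes its trajectory. We set
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^{*,\rho^k}-V_1^{\pi^k,\rho^k}\big)(s_1^k).$$
The difficulty of the three classes will be measured by
$$\Lambda_0=1,\qquad\Lambda_1=\frac{\sqrt S}{\log S},\qquad\Lambda_2=\frac{\sqrt S}{\log^2S}.$$

## 3 Algorithm

Both algorithms set $Q_H^k=r_H$ and $V_h^k=\max_aQ_h^k(\cdot,a)$, and plan backward with a model $\tilde P$ and a bonus $b$:
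$$Q_h^k(s,a)=\min\Big\{H+1-h,\ r_h(s,a)+\rho_h^k\big(V^k_{h+1},\tilde P^k_h(s,a)\big)+b_h^k(s,a)\Big\}.\tag{1}$$

### 3.1 `UCBVI-DRM` with a class-dependent bonus

The first algorithm is `UCBVI-DRM` of Liang and Luo, with truncation and a different bonus. For the class $\mathcal R_\kappa$, it acts greedily and uses
$$\tilde P^k_h=\hat P^k_h,\qquad b_h^k=C(H-h)^2(\Lambda_\kappa+\sqrt\iota)\big/\sqrt{\bar N_h^k}.$$

### 3.2 `AVI-DRM`

*Audited value iteration* uses a bonus too small to guarantee optimism. It compensates by testing its model on fresh samples and by randomizing its actions. Let $\lambda$ be the power of two in $[\sqrt{SA^{H-2}},2\sqrt{SA^{H-2}})$, and put
$$\beta_h^k=3\sqrt{\lambda\iota/\bar N_h^k},\qquad b_h^k=LH\beta_h^k,\qquad w=\sqrt{H^3L^H\lambda SA/K}.$$

**Model.** At step $H-1$, use the empirical kernel. For $h\le H-2$, each pair $(s,a)$ uses the model assigned to its next visit. The first $\lambda$ visits are assigned the uniform model. For $n=\lambda,2\lambda,4\lambda,\dots$, visits $n+1,\dots,2n$ form a *stage*, cut into $\lambda$ equal blocks. The model $\tilde P_{(j)}$ of block $j$ is defined as follows.

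1. Both $\tilde P_{(1)}$ and $\tilde P_{(2)}$ equal $(\mathrm{count}(\cdot)+1)/(n+S)$, computed from the first $n$ samples.
2. Let $\mathcal V_j$ contain the vectors $V_{h+1}^k$ from the episodes of block $j$. When block $j+1$ ends, with empirical law $\bar P$, set
$$\mathcal C_j=\Big\{P':\|(V,P')-(V,\bar P)\|_\infty\le\sqrt{\lambda\iota/n}\ \text{ for all }V\in\mathcal V_j\Big\}.$$
3. If $j+2\le\lambda$, set $\tilde P_{(j+2)}=\arg\min_{P'\in\mathcal C_j}\mathrm{KL}(P'\|\tilde P_{(j)})$.

The set $\mathcal C_j$ is a polytope containing a strictly positive vector, so all these models exist and are strictly positive.

**Policy.** Let $g_h^k(s,a)=V_h^k(s)-Q_h^k(s,a)$. In each episode, draw a tolerance $\Delta\in[0,H]$ with $\mathbb P(\Delta\ge t)=w/(w+t)$ for $t\in[0,H]$. Then draw each $\pi^k_h(s)$ independently and uniformly from $\{a:g_h^k(s,a)\le\Delta\}$.

## 4 Main Results

### 4.1 Worst-case Regret Bounds

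**Theorem 1 (Upper bound).** *For $\kappa\in\{0,1,2\}$ and every adversary using $\mathcal R_\kappa$, the algorithm of Section 3.1 satisfies*
$$\mathbb E[\mathrm{Regret}(K)]\le C(\Lambda_\kappa+\sqrt\iota)\sqrt{L^HSAK}+CL^HH^2S^2A\iota^2.\tag{2}$$
*The version with $\kappa=0$ also applies to any sequence from $\mathcal R_1$ fixed before the interaction.*

**Theorem 2 (Upper bound for short horizons).** *If $A^{H-2}\le S$, then for every adversary using $\mathcal R_1$, `AVI-DRM` satisfies*
$$\mathbb E[\mathrm{Regret}(K)]\le CH^{5/2}\iota\,(SA^{H-2})^{1/4}\sqrt{L^HSAK}.$$

In this regime $H\le2+\log_2S$, so the factor $H^{5/2}$ is polylogarithmic.

**Assumption 1.** $S\ge S_0$, $\log A\le c_0S$ and $K\ge L^{H-2}S^2A$, where $S_0$ and $c_0>0$ are suitable absolute constants.

**Theorem 3 (Minimax lower bound).** *Let Assumption 1 hold and let $\kappa\in\{1,2\}$. For every algorithm there are an MDP and an adversary using $\mathcal R_\kappa$ such that*
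$$\mathbb E[\mathrm{Regret}(K)]\ge c\,\Lambda_\kappa\min\{1,A^{H-2}/S\}^{1/4}\sqrt{L^HSAK}.$$
*Only $\rho_{H-1}$ changes between episodes, and for $\kappa=2$ all announced measures are coherent. For $\mathcal R_0$, the lower bound $c\sqrt{L^HSAK}$ holds.*

**Comparisons and Discussions.** Suppose Assumption 1 holds and $K\ge L^HH^4S^3A\iota^4$. The table gives the minimax regret divided by $\sqrt{L^HSAK}$. Its two $\Theta$ entries require $\iota\le\Lambda_\kappa^2$; otherwise they hold within a factor $\sqrt\iota$.

| Announced risk measures | $A^{H-2}\ge S$ | $A^{H-2}<S$ |
|---|---|---|
| Lipschitz | $\Theta(\sqrt S/\log S)$ | $\tilde\Theta((SA^{H-2})^{1/4})$ |
| Concave, or coherent | $\Theta(\sqrt S/\log^2S)$ | $\tilde\Theta((SA^{H-2})^{1/4})$ |
| Distortion and OCE | $\tilde\Theta(1)$ | $\tilde\Theta(1)$ |

For long horizons, the risk-agnostic guarantee of `OVI-DRM` can thus be improved from $L^H$ to $L^{H/2}$ and from $S$ to $S/\log S$, and no further in these parameters. Earlier lower bounds for DRMs grow at most as $\sqrt S$.

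The extra factor needs both a rich class and an adaptive adversary. In particular, Theorem 1 shows that it can be removed for a single fixed DRM when $K$ is large.

### 4.2 Risk-agnostic Exploration

Now fix the initial state. The learner runs $K$ episodes without being told any risk measure, and then outputs a map $\rho\mapsto\hat\pi^\rho$. Its error is
$$\mathbb E\sup_{\rho\in\mathcal R_\kappa}\big(V_1^{*,\rho}-V_1^{\hat\pi^\rho,\rho}\big)(s_1).$$

**Theorem 4 (Exploration).** *For $\kappa\in\{0,1,2\}$, some learner has error at most $C/K$ times the right side of (2). If $\kappa\in\{1,2\}$, Assumption 1 holds and $A^{H-3}\ge S$, then every learner has error at least $c\Lambda_\kappa\sqrt{L^HSA/K}$ on some MDP.*

Preparing for all coherent risk measures under one reward therefore costs $\tilde\Theta(S^2A)$ in the state and action parameters, as much as preparing for all rewards.

## 5 Proof Sketch of Theorem 3

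**Step 1: encode a reward in a risk measure.** Attach to each of about $S$ states a fixed lottery with $\mathcal O(\log S)$ outcomes. The lottery serves as a name that a law-invariant functional can read. A minimum of spectral risk measures can then assign any prescribed values to these states, at scale $1/\log^2S$.

**Step 2: aim at the learner's error.** From each initial state the learner chooses among $M\approx\min\{A^{H-2},SA\}$ unknown transition vectors. In each phase, the adversary secretly picks one of them and encodes a sign vector having correlation about $\gamma$ with its current estimation error. The sign vector is independent of the past data, so the learner must search afresh.

**Step 3: bound the leakage.** Each announcement leaks about $\gamma^2S$ bits. About $\gamma^2S$ phases pass before the samples reveal the model, which has about $MS$ unknown bits. The adversary can therefore afford $\gamma^4\approx\min\{1,M/S\}$, which explains the fourth root.

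## 6 Conclusions

We have determined the cost of serving all Lipschitz DRMs with one learner. Coherent measures are almost as demanding as arbitrary rewards, while distortion measures and OCEs cost at most a logarithmic factor. The exact logarithms for short horizons and the dependence of the constants on $L$ remain open.

## References

- Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Azar, M. G., Osband, I. and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.*
- Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*
- Domingues, O. D., Ménard, P., Kaufmann, E. and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
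- Du, Y., Wang, S. and Huang, L. (2023). Provably efficient risk-sensitive reinforcement learning: iterated CVaR and worst path. *ICLR*.
- Foster, D. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- Hardt, M. and Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- Hardt, M. and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.
- Huang, A., Leqi, L., Lipton, Z. and Azizzadenesheli, K. (2021). Off-policy risk assessment in contextual bandits. *NeurIPS*.
- Jin, C., Krishnamurthy, A., Simchowitz, M. and Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Kaufmann, E. et al. (2021). Adaptive reward-free exploration. *ALT*.
- Liang, H. and Luo, Z.-Q. (2023). Regret bounds for risk-sensitive reinforcement learning with Lipschitz dynamic risk measures. arXiv:2306.02399.
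- Mortensen, O. and Talebi, M. S. (2026). On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763.
- Ridel, O. and Cohen, A. (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
- Ruszczyński, A. and Zhang, T. (2026). Reinforcement learning with Markov risk measures and multipattern risk approximation. arXiv:2605.00654.
- Wu, J., Braverman, V. and Yang, L. (2021). Accommodating picky customers: regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*.
- Xu, W., Gao, X. and He, X. (2023). Regret bounds for Markov decision processes with recursive optimized certainty equivalents. *ICML*.

## Appendix A. Risk Measures

Let $U_P(D)$ be the maximum of $\nu D$ over probability vectors $\nu\le LP$. Note that $U_P(D)\ge PD$.

**Lemma 1.** *For $\rho\in\mathcal R_1$ and $V,W\in[0,H-h]^S$, we have $\rho_h(V,P)-\rho_h(W,P)\le U_P(V-W)$.*

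*Proof.* The map $V\mapsto\rho_h(V,P)$ is Lipschitz, hence differentiable almost everywhere in the cube. Its partial derivatives are nonnegative by monotonicity and sum to one by translation invariance. Changing $V(s)$ by $t$ moves the law by at most $P(s)|t|$ in $\|\cdot\|_1$, so the $s$-th derivative is at most $LP(s)$. Integrate along almost every segment and use continuity. ∎

**Lemma 2 (Covering).** *Let $B=H-h$ and $t\in(0,1]$. As functions of laws on $[0,B]$, the measures $\rho_h$ allowed in $\mathcal R_\kappa$ have a uniform $tB$-cover of log-cardinality at most $\mathcal E_\kappa(t)$, where*
$$\mathcal E_0(t)=C/t,\qquad\mathcal E_\kappa(t)=\exp(Ct^{-1/\kappa})\quad(\kappa=1,2).$$

*Proof.* For $\kappa=0$, cover the univariate Lipschitz functions $g$ and $u$ at scales $t$ and $tB$.

For $\kappa=1$, round quantile functions to nondecreasing staircases with $j$ steps and $j$ levels. There are at most $4^j$ of these, and the error in $\|\cdot\|_1$ is at most $2B/j$. So the laws have a $tB/(4L)$-net of size $\exp(C/t)$. Recording the values of $\rho_h$ on this net to precision $tB/2$ gives the cover.

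For $\kappa=2$, we first show that
$$|\rho_h(F)-\rho_h(G)|\le L\sup_{q\in[0,1]}\Big|\int_0^q(F^{-1}-G^{-1})\Big|.\tag{3}$$
By density, take $F,G$ uniform on strictly increasing vectors $x,y\in(0,B)^j$. As a function of the vector, $\rho_h$ is concave and symmetric. A supergradient $\phi$ at $x$ has entries in $[0,L/j]$. Swapping coordinates $i<i'$ gives $0\le(\phi_i-\phi_{i'})(x_{i'}-x_i)$, so $\phi$ is nonincreasing. Summation by parts gives
$$\rho_h(G)-\rho_h(F)\le\sum_i\phi_i(y_i-x_i)\le\frac Lj\max_l\Big|\sum_{i\le l}(y_i-x_i)\Big|,$$
and (3) follows by symmetry.

Integrated quantile functions are convex and $B$-Lipschitz. Convex functions on $[0,1]$ that are bounded by one and 1-Lipschitz have uniform $t$-nets of size $\exp(\mathcal O(t^{-1/2}))$ (Bronshtein, 1976). Now argue as for $\kappa=1$, using the distance in (3). ∎

**Lemma 3 (Encoding).** *Let $|\mathcal X|\le S$, $d=4\lceil16\log S\rceil$, $\kappa\in\{1,2\}$ and $\eta=\min\{1,L-1\}/(4d^\kappa)$. There are laws $(F_x)_{x\in\mathcal X}$ on $\{0,1/d,\dots,1\}$ and a number $z_0$ with the following property. For every $f:\mathcal X\to[0,1]$, some $L$-Lipschitz risk measure $\rho_f$, coherent if $\kappa=2$, satisfies*
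$$\rho_f(F_x)=z_0+\eta f(x)\qquad\text{for all }x\in\mathcal X.$$

*Proof.* Here and below, $\langle\cdot,\cdot\rangle$ is the inner product divided by the dimension. Give each $x$ a word in $\{\pm1\}^{d/4}$ so that distinct words have inner product at most $1/2$. Random words work with positive probability, since each pair fails with probability at most $\exp(-d/32)\le S^{-2}$.

Replace each letter $\sigma$ by $(\sigma,-\sigma,-\sigma,\sigma)$ to obtain $\psi_x\in\{\pm1\}^d$. Let $u_j=(j-\frac12)/d$. Then $\psi_x$ is orthogonal to $u$ and to constants. The vector $z_x=u+\psi_x/(2d)$ is nondecreasing and has mean $1/2$. Let $F_x$ be uniform on its entries. We identify vectors with step functions on $[0,1]$, so that $F_x^{-1}=z_x$.

*Case $\kappa=2$.* Put $t_x=1-f(x)/2\in[\frac12,1]$ and $\phi_x=2-2u-t_x\psi_x/d$. This function is nonincreasing, takes values in $[0,2]$ and has mean one. Hence
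$$\rho(F)=\min_x\int_0^1\phi_xF^{-1}$$
is a minimum of coherent spectral measures, and is itself coherent and 2-Lipschitz. By orthogonality,
$$\rho(F_y)=\langle2-2u,u\rangle-\frac1{2d^2}\max_xt_x\langle\psi_x,\psi_y\rangle.$$
The terms with $x\ne y$ are at most $1/2$, so the maximum is $t_y$. Thus $\rho(F_y)$ is a constant plus $f(y)/(4d^2)$.

*Case $\kappa=1$.* Regard functions on $[0,1]$ as random variables, and put
$$\rho(F)=\max\Big\{\int_0^1F^{-1},\ \max_x\Big[\frac12+\frac{f(x)}{4d}+\mathrm{CVaR}_{1/2}(F^{-1}-z_x)\Big]\Big\}.$$
This is law-invariant, monotone, translation-invariant and 2-Lipschitz. It vanishes at zero because $\mathrm{CVaR}_{1/2}(-z_x)\le-\frac34+\frac1{2d}$.

For $x\ne y$, the function $z_y-z_x$ takes each of the values $\pm1/d$ on the same fraction, at least $1/8$, of the interval and is zero elsewhere. Its $\mathrm{CVaR}_{1/2}$ is therefore at most $-1/(4d)$. Thus $\rho(F_y)=\frac12+f(y)/(4d)$.

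In both cases, let $\rho_f$ be the convex combination of $\rho$ and the mean with weight $\min\{1,L-1\}$ on $\rho$. ∎

## Appendix B. Proofs of Upper Bounds

We realize the transitions from each $(h,s,a)$ as successive entries of an i.i.d. sequence. The DKW inequality states that the empirical distribution function of $n$ samples has uniform error above $t$ with probability at most $2\exp(-2nt^2)$. We omit $\rho^k$ and $(s,a)$ when they are clear.

For $\varphi\ge0$, let $J_h^\pi(\varphi)$ be the largest expectation of $\varphi(s_h,a_h)$ under $\pi$, from the current initial state, over kernels $\nu_j\le LP_j$. Then $J_h^\pi(\varphi)\le L^{h-1}\mathbb E^\pi\varphi(s_h,a_h)$.

**Lemma 4.** *For every algorithm,*
$$\mathbb E\sum_kJ_h^{\pi^k}\big((\bar N_h^k)^{-1/2}\big)\le3\sqrt{L^{h-1}SAK},\qquad\mathbb E\sum_kJ_h^{\pi^k}\big(1/\bar N_h^k\big)\le2L^{h-1}SA\iota.$$

*Proof.* Let $z_k\le L^{h-1}$ be the ratio of the maximizing occupancy to the true occupancy, evaluated at the visited pair. Given the past and $\pi^k$, the variable $z_k$ has mean one and $z_k\varphi(s_h^k,a_h^k)$ has mean $J_h^{\pi^k}(\varphi)$.

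Fix a pair. Let $z_{(i)}$ be the ratio at its $i$-th visit, $Z_i$ the partial sums, and $Z$ their final value. At that visit, $\bar N\ge i/2\ge Z_i/(2L^{h-1})$. Therefore
$$\sum_iz_{(i)}/\sqrt{\bar N}\le2\sqrt{2L^{h-1}Z},\qquad\sum_iz_{(i)}/\bar N\le2L^{h-1}\iota.$$
Sum over pairs, using Cauchy–Schwarz, Jensen's inequality and $\mathbb E\sum_kz_k=K$. ∎

### B.1 Proof of Theorem 1

**Step 1: uniform concentration.** Fix $(h,s,a)$ and let $B=H-h$. Let $\mathcal F$ consist of the functions $f\circ V_{h+1}^{*,\rho}$, where $\rho\in\mathcal R_\kappa$ and $f$ is 1-Lipschitz with $f(0)=0$. By Kantorovich–Rubinstein duality, the empirical law $\hat P$ of $n$ samples satisfies
$$X_n:=\sup_\rho\big\|(V_{h+1}^{*,\rho},\hat P)-(V_{h+1}^{*,\rho},P)\big\|_1=\sup_{\varphi\in\mathcal F}(\hat P-P)\varphi.$$

Bellman operators are nonexpansive in the supremum norm. So changing each later risk measure uniformly by at most $t$ changes $V_{h+1}^{*,\rho}$ by at most $tB$. By Lemma 2, $\mathcal F$ has a uniform $2tB$-cover of log-cardinality at most $B\mathcal E_\kappa(t/B)+C/t$.

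Apply Dudley's chaining down to scale $2t_0B$, and bound the remainder using $\mathbb E\sum_{s'}|\hat P-P|(s')\le\sqrt{S/n}$. This gives
$$\sqrt n\,\mathbb EX_n\le CB\Big(t_0\sqrt S+\int_{t_0}^1\sqrt{B\mathcal E_\kappa(t/B)+C/t}\,dt\Big).$$
For $\kappa=0$, take $t_0=0$. Otherwise take $t_0=\min\{1,CB/\log^\kappa S\}$, so that $\mathcal E_\kappa(t/B)\le\sqrt S$ for $t_0<t\le1$. In each case the right side is at most $CB^2\Lambda_\kappa$.

By McDiarmid's inequality, $X_n\le\mathbb EX_n+B\sqrt{\iota/n}$ except with probability $\exp(-2\iota)$. Bernstein's inequality and a union bound now give an event of probability at least $1-1/(HK)$ on which, for all indices and all $\rho\in\mathcal R_\kappa$,
$$L\big\|(V_{h+1}^{*,\rho},\hat P_h^k)-(V_{h+1}^{*,\rho},P_h)\big\|_1\le b_h^k,\tag{4}$$
$$|\hat P_h^k-P_h|(s')\le\frac{P_h(s')}{2LH}+\frac{CH\iota}{\bar N_h^k}.\tag{5}$$
Both are trivial at unvisited pairs. For a sequence fixed in advance, (4) is needed for only $K$ measures, and it follows from DKW with the bonus for $\kappa=0$.

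**Step 2: regret decomposition.** On this event, (4) and monotonicity give $V^k\ge V^*$ by backward induction. Let $\pi$ be the greedy policy and $D_h=V_h^k-V_h^\pi$, so that $0\le V^k_h-V^*_h\le D_h\le H$. We correct for the use of $V^k$ in place of $V^*$ as in Azar et al. (2017). By duality, (4) and (5),
$$\begin{aligned}\rho_h(V^k_{h+1},\hat P^k_h)-\rho_h(V^k_{h+1},P_h)&\le b_h^k+L\sum_{s'}|\hat P^k_h-P_h|(s')\,(V^k_{h+1}-V^*_{h+1})(s')\\&\le b_h^k+\frac1HP_hD_{h+1}+\frac{CH^2S\iota}{\bar N_h^k}.\end{aligned}$$
Put $e_h^k=2b_h^k+CH^2S\iota/\bar N_h^k$. Together with (1) and Lemma 1, this yields
$$D_h\le e_h^k+(1+1/H)U_{P_h}(D_{h+1}),\qquad D_H=0.$$
For any policy $\pi$, define $W_H^\pi=0$ and $W_h^\pi=\min\{H,e_h^k+U_{P_h}(W^\pi_{h+1})\}$, evaluated at the actions of $\pi$. For the greedy policy, induction gives
$$V_1^*-V_1^\pi\le D_1\le3W_1^\pi.\tag{6}$$

**Step 3: summation.** Every policy satisfies $W_1^\pi\le\sum_{h<H}J_h^\pi(e_h^k)$. Apply Lemma 4, together with $\sum_h(H-h)^2L^{h/2}\le CL^{H/2}$ and $\sum_hL^h\le CL^H$. The failure event contributes at most one. This proves (2). ∎

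### B.2 Proof of Theorem 2

Define the model error in excess of the radius by
$$x_h^k=\Big(\big\|(V_{h+1}^k,\tilde P_h^k)-(V_{h+1}^k,P_h)\big\|_\infty-\beta_h^k\Big)_+,\qquad y_h^k=LHx_h^k.$$
Since $\|F-G\|_1\le H\|F-G\|_\infty$ for laws on $[0,H]$, equation (1) gives
$$-y_h^k\le Q_h^k-r_h-\rho_h(V_{h+1}^k,P_h)\le2b_h^k+y_h^k.\tag{7}$$

**Step 1: bound the excess errors.** The vector $V_H^k=\max_ar_H$ is fixed. Each vector in $\mathcal V_j$ is determined before the samples of block $j+1$ are drawn, and at most $HK$ vectors are tested. By DKW, with probability at least $1-1/(HK)$, we have $x_{H-1}^k\equiv0$ for all $k$ and every $\mathcal C_j$ contains the true transition vector $P$.

Work on this event, and fix a pair and a stage. Let $x_{(j)}$ be the largest excess error at a visit in block $j$. If $\tilde P_{(j+2)}$ is formed, then both it and $P$ lie in $\mathcal C_j$. Moreover, $2\sqrt{\lambda\iota/n}\le\beta_h^k$ throughout the stage. Hence $x_{(j)}$ is at most the total variation distance between $\tilde P_{(j)}$ and $\tilde P_{(j+2)}$.

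Pinsker's inequality and the Pythagorean inequality for KL projections onto convex sets (Csiszár, 1975) give, respectively,
$$2x_{(j)}^2\le\mathrm{KL}(\tilde P_{(j+2)}\|\tilde P_{(j)})\le\mathrm{KL}(P\|\tilde P_{(j)})-\mathrm{KL}(P\|\tilde P_{(j+2)}).$$
If $\tilde P_{(j+2)}$ is not formed, Pinsker's inequality gives $2x_{(j)}^2\le\mathrm{KL}(P\|\tilde P_{(j)})$. Telescoping over even and odd blocks separately yields $\sum_jx_{(j)}^2\le\mathrm{KL}(P\|\tilde P_{(1)})$.

Since $\mathbb E[1/(1+\mathrm{Bin}(n,q))]\le1/((n+1)q)$, Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(P\|\tilde P_{(1)})\le\log\frac{n+S}{n+1}\le\frac Sn.$$
Blocks have $n/\lambda$ visits, so a stage contributes at most $S/\lambda$ to the expected sum of squared excess errors. The first $\lambda$ visits contribute nothing, because their radius exceeds one. Each pair has at most $2\iota$ stages. Including the failure event, and using $\lambda\le2S$, we obtain
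$$Y:=\mathbb E\sum_k\sum_{h<H}y_h^k(s_h^k,a_h^k)^2\le CH^3S^2A\iota/\lambda.\tag{8}$$

**Step 2: bound the overestimation.** By (7) and Lemma 1,
$$V_1^k-V_1^{\pi^k}\le H\Delta+\sum_{h<H}J_h^{\pi^k}(2b_h^k+y_h^k).$$
We have $\mathbb E\Delta=w\log(1+H/w)\le w\iota$ and $y\le w+y^2/w$. Lemma 4 gives
$$\mathbb E\sum_k(V_1^k-V_1^{\pi^k})(s_1^k)\le2KHw\iota+CH^2\sqrt{\lambda\iota L^HSAK}+L^HY/w.\tag{9}$$

**Step 3: bound the underestimation.** Fix an episode, drop the index $k$ from $y$ and $g$, and let $\pi^*$ be optimal. By (7) and Lemma 1, there are kernels $\nu_h\le LP_h$ such that
$$V_1^*-V_1^k\le\mathbb E_\nu^{\pi^*}\sum_{h<H}(y_h-g_h)(s_h,a_h).$$
The terms $y_{H-1}$ vanish outside the failure event, so they contribute at most $L$ in expectation over all episodes.

Along a path, let $G_h=\max_{j\le h}g_j(s_j,a_j)$. Then $\sum_{h\le H-2}G_h/H\le\sum_{h<H}g_h$, and
$$y_h\le\frac{w+G_h}H+\frac{Hy_h^2}{w+G_h}.$$
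The remaining terms are therefore at most
$$w+H\sum_{h\le H-2}\mathbb E_\nu^{\pi^*}\frac{y_h^2}{w+G_h}.$$

The algorithm draws $\Delta\ge G_h$ with probability $w/(w+G_h)$, and then takes each action of the path with probability at least $1/A$. So the probability of a path $(s_1,a_1,\dots,s_h,a_h)$ under the algorithm is at least $\frac w{w+G_h}A^{-h}L^{-(h-1)}$ times its probability under $(\pi^*,\nu)$. Consequently,
$$\mathbb E\sum_k(V_1^*-V_1^k)(s_1^k)\le L+Kw+HL^HA^{H-2}Y/w.\tag{10}$$
Add (9) and (10). Substituting (8), $SA^{H-2}\le\lambda^2$ and the value of $w$ gives the bound $CH^{5/2}\iota\sqrt{\lambda L^HSAK}$. ∎

### B.3 Upper Bound in Theorem 4

Define $\hat W^\pi$ as $W^\pi$ with $\hat P^k$ in place of $P$. Following the approach of Kaufmann et al. (2021), play in episode $k$ a policy $\pi^k$ maximizing $\hat W_1^\pi(s_1)$. At the end, pick $k$ uniformly at random. For each $\rho$, return the greedy policy of Section 3.1 computed from the data before episode $k$.

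For $0\le D\le H$, linear programming duality gives $U_P(D)=\min_{t\ge0}\{t+LP(D-t)_+\}$. By (5), if the constant in $e_h^k$ is large enough,
$$U_{\hat P}(D)\le(1+1/H)U_P(D)+e_h^k,$$
and the same holds with $P$ and $\hat P$ exchanged. Induction gives $\hat W^\pi\le6W^\pi$ and $W^\pi\le6\hat W^\pi$ for every policy.

On the event (4)–(5), inequality (6) holds for all $\rho$ simultaneously. So every returned policy $\pi$ has suboptimality at most
$$3W_1^\pi\le18\hat W_1^{\pi^k}\le108W_1^{\pi^k}.$$
Average over $k$ and sum as in Step 3 of Section B.1. ∎

## Appendix C. Proofs of Lower Bounds

### C.1 Proof of Theorem 3

**Step 1: the hard instances.** Put
$$n=\Big\lfloor\frac{S-1}2\Big\rfloor,\quad\ell=\min\{A^{H-3},S-1\},\quad T=\Big\lfloor\frac{S-1}\ell\Big\rfloor,\quad M=\ell A,\quad p=L^{-(H-2)}.$$
Then $cS^2A\le TMn\le S^2A$. One state $\star$ is absorbing. The others are reused across steps as follows, and unused states lead to $\star$.

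- Steps $1,\dots,H-2$ carry $T$ disjoint trees. Each has out-degree at most $A$ and $\ell$ leaves, all at step $H-2$. Actions select children, with surplus actions duplicating an edge.
- A leaf together with an action is an *arm*, so each tree has $M$ arms. Arm $a$ has a parameter $\theta_a\in\{\pm1\}^n$. It leads to the state $(i,\sigma)\in[n]\times\{\pm1\}$ with probability $(1+\epsilon\sigma\theta_{a,i})/(2n)$.
- Each of these $H-2$ transitions is carried out with probability $1/L$ and is otherwise diverted to $\star$.
- At step $H-1$, the state $(i,\sigma)$ leads under every action to a terminal state whose reward has the law $F_{(i,\sigma)}$ of Lemma 3. This uses $d+1\le S-1$ terminal states.

Rewards vanish before step $H$, and $r_H(\star,\cdot)=1$.

For $h\le H-2$, the adversary always announces $\mathrm{CVaR}_{1/L}$. Since $\star$ has the largest value, this equals the conditional mean given no diversion. At step $H-1$, it chooses $v\in\{\pm1\}^n$ and announces $\rho_f$ with $f(i,\sigma)=(1+\sigma v_i)/2$.

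From a given root, a policy selects one arm $a$ and has value
$$z_0+\frac\eta2+\frac{\eta\epsilon}2\langle\theta_a,v\rangle.\tag{11}$$
With probability $p$, the episode yields a sample $(i,\sigma)$ from that arm. Nothing else in the trajectory carries information about $\theta$.

Choose
$$\gamma=\tfrac18\min\{1,(M/n)^{1/4}\},\quad R=\lceil\gamma^2n\rceil,\quad\tau=\Big\lfloor\frac K{TR}\Big\rfloor,\quad\epsilon^2=\frac M{192\,p\gamma^2\tau}.$$
Since $\gamma^2n=\min\{n,\sqrt{nM}\}/64$, Assumption 1 ensures that $\gamma^2n\ge1$, $\tau\ge1$, and
$$M\exp(-\gamma^2n/32)\le\frac1{16},\qquad\frac{TMn}{192pK}\le\epsilon^2\le\frac{TMn}{48pK}\le\frac14.\tag{12}$$

**Step 2: the adversary.** Draw all signs $\theta_{a,i}$ independently and uniformly. The adversary presents each root for $R$ phases of $\tau$ episodes. Any remaining episodes have nonnegative regret and are ignored.

Let $\mathcal H$ be the history of trajectories, announcements, the learner's randomness and the special arms defined next. Put $\mu_{a,i}=\mathbb E[\theta_{a,i}\mid\mathcal H]$. At the start of a phase, the adversary picks a special arm $a^*$ uniformly from the current tree. It then draws the coordinates of $v$ independently with
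$$\mathbb P(v_i=\sigma\mid\theta,\mathcal H,a^*)=\tfrac12\big(1+\gamma\sigma(\theta_{a^*,i}-\mu_{a^*,i})\big).\tag{13}$$
It uses this $v$ throughout the phase and reveals $a^*$ afterward.

The likelihood of any history factorizes over the coordinates of $\theta$, so they remain independent given $\mathcal H$. Averaging (13) over $\theta$ shows that $v$ is uniform given $\mathcal H$ and $a^*$. In particular, the announcement does not indicate which arm is special.

**Step 3: the special arm is best.** Each $\mu_{a,i}$ is a martingale starting at zero. Drawing $a^*$ and $v$ changes $\mu_{a^*,i}$ by $\gamma v_i(1-\mu_{a^*,i}^2)$. A sample changes one coordinate $\mu$, with conditional variance
$$\epsilon^2(1-\mu^2)^2/(1-\epsilon^2\mu^2)\le\epsilon^2.$$
Summing over the arms of one tree, we have at all times
$$\mathbb E\sum_{a,i}\mu_{a,i}^2\le R(\gamma^2n+p\epsilon^2\tau)\le2\gamma^4n^2+\frac{Mn}{96}\le\frac{Mn}{64}.\tag{14}$$
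By Markov's inequality, the means at the start of a phase satisfy $\langle\mu_{a^*},\mu_{a^*}\rangle\le1/4$ with probability at least $15/16$.

Given $\mathcal H$ and $a^*$, each $\langle\theta_a,v\rangle$ is an average of $n$ independent signs. Its mean is $\gamma(1-\langle\mu_a,\mu_a\rangle)$ for $a=a^*$ and zero otherwise. Hoeffding's inequality with deviation $\gamma/4$ and (12) show that, with probability at least $7/8$,
$$\langle\theta_{a^*},v\rangle\ge\frac\gamma2\quad\text{and}\quad\langle\theta_a,v\rangle\le\frac\gamma4\ \text{ for all }a\ne a^*.\tag{15}$$
On this event, (11) shows that each episode on another arm costs at least $\eta\epsilon\gamma/8$.

**Step 4: the special arm is hard to find.** Condition on the history before the phase. Let $\mathbb P_a$ be the law of $v$ and of the policies and trajectories in the phase when $a^*=a$. Let $\mathbb P_0$ be their law when $v$ is uniform and independent of $\theta$. The marginal law of $v$ is the same in all cases.

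Given $v$ and any later observations, the two posteriors agree on every arm other than $a$. On arm $a$, (13) shifts each log-odds by at most $2\gamma/(1-2\gamma)\le4\gamma$, so the posterior means differ by at most $2\gamma$. The predicted means of the next sign $\sigma$ thus differ by at most $2\gamma\epsilon$. Bounding KL by the $\chi^2$ divergence, each sample from arm $a$ contributes at most $4\gamma^2\epsilon^2/(1-\epsilon^2)\le6\gamma^2\epsilon^2$.

Let $\tau_a$ be the number of episodes in the phase that select arm $a$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le6p\gamma^2\epsilon^2\,\mathbb E_0\tau_a.$$
Pinsker's inequality, Jensen's inequality and $\sum_a\tau_a=\tau$ yield
$$\frac1M\sum_a\frac{\mathbb E_a\tau_a}\tau\le\frac1M+\sqrt{\frac{3p\gamma^2\epsilon^2\tau}M}\le\frac58.\tag{16}$$

**Step 5: summation.** By (15) and (16), in expectation at least a quarter of the episodes in each phase cost $\eta\epsilon\gamma/8$ or more. Since $TR\tau\ge K/2$, (12) gives
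$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{K\eta\epsilon\gamma}{64}\ge\frac{c\,\gamma}{\log^\kappa S}\sqrt{L^HS^2AK}.$$
Also $\gamma\ge\frac18\min\{1,A^{H-2}/S\}^{1/4}$. The bound holds on average over $\theta$, and hence for some fixed $\theta$.

For $\mathcal R_0$, use the same trees with $n=1$, and let the two states at step $H-1$ lead to rewards $0$ and $1$. Announce $\mathrm{CVaR}_{1/L}$ at every step. In each tree, give the sign of one uniformly chosen arm mean $\epsilon$ and make all other signs fair. Present each root for $\tau=\lfloor K/T\rfloor$ episodes, with $\epsilon^2=M/(192p\tau)$. Comparison with the all-fair instance gives (16) with $\gamma=1$. The expected regret is at least $\frac3{16}T\tau\epsilon\ge c\sqrt{L^HSAK}$. ∎

### C.2 Lower Bound in Theorem 4

Use the instances of Step 1. Since $A^{H-3}\ge S$, there is a single tree, $M=(S-1)A$ and $\gamma=1/8$. Set $\epsilon^2=Mn/(64pK)\le1/64$. After $K$ exploration episodes,
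$$\mathbb E\sum_{a,i}\mu_{a,i}^2\le p\epsilon^2K=Mn/64.$$
Draw $a^*$ and $v$ once according to (13). As in Step 3, (15) holds with probability at least $7/8$.

The data and $v$ are jointly independent of $a^*$. So the policy returned for the corresponding DRM selects $a^*$ with probability $1/M\le1/2$. Its expected suboptimality is at least
$$\frac38\cdot\frac{\eta\epsilon\gamma}8\ge c\,\Lambda_\kappa\sqrt{L^HSA/K}.$$
The supremum over $\rho$ is at least as large, and again some fixed $\theta$ attains the average. ∎
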